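# Learning Personalized Recommendations with Few Mistakes: Minimax Retention under Customer Disengagement

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform must learn a new customer's favorite product, and each recommendation below her tolerance $\rho$ makes her leave with probability $p$. We ask how many poor recommendations are unavoidable, and what fraction of customers can be both retained and matched to their favorite.

**Academic / Practical Relevance:** Bastani, Harsha, Perakis and Singhvi introduced this model and satisfied a positive fraction of customers by restricting the catalog upfront. Their analysis leaves open how large that fraction can be.

**Methodology:** Preferences are Gaussian in $d$ dimensions, feedback has noise level $\xi$, and the catalog is an arbitrary finite set. Our main tool is an inequality between the harmonic and arithmetic means of two different samples of random matrices.

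**Results:** Let $w$ be the average utility of a customer's favorite product. When $w$ is comfortably above $\rho$, our algorithm makes $\tilde O((1+\xi^2)(1+\rho^2)d^2/w^4)$ poor recommendations over an infinite horizon and has $\tilde O(\sqrt T)$ regret. For rich catalogs this count is polylogarithmic in $d$. For $\rho,\xi\ge1$, the optimal fraction of satisfied customers, in the worst case over catalogs with a given $w$, is
$$\exp\Big(-\tilde\Theta\big(\min\{w^2,\ \rho^2d/w^2,\ p\,\xi^2\rho^2d^2/w^4\}\big)\Big).$$

**Managerial Implications:** Restricting the catalog upfront is a good strategy when personalization is worth little. When it is worth a lot, a few risky recommendations make all later exploration safe.

*Key words:* bandits, recommendation systems, disengagement, safe exploration, Gaussian width

## 1. Introduction

A recommender system learns by experimenting on a customer who is free to leave. Bastani et al. (2022) modeled this as a linear bandit in which poor recommendations may end the interaction. They proposed judging a policy by its *fraction of satisfied customers* (FSC), meaning those who stay and incur sublinear regret. They showed that no policy satisfies everyone and that classical algorithms can satisfy nobody. Their Constrained Bandit obtains a positive FSC by fixing a small set of similar products in advance.

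We determine the best achievable FSC, in the worst case over catalogs and up to logarithmic factors in the exponent.

The obstacle is that a catalog is discrete. With a convex action set, one safe action can be perturbed slightly in every direction. A catalog need not contain such perturbations. The products known to be safe might therefore say nothing about the customer's favorite.

We show that this cannot happen once the platform holds a *hint*: a Gaussian vector whose correlation with the preference vector is about $(1+\rho)/w$. The hint is too weak to locate the favorite. However, it identifies products that are tolerable and that are, up to constants, as informative about the favorite as an optimal design over the whole catalog is guaranteed to be. The platform can obtain a hint from a few risky recommendations, or it can guess one.

### 1.1. Main Contributions

1. *Few poor recommendations:* On any catalog with $w\ge2\rho+\tilde O(1)$, it suffices to make $\tilde O((1+\xi^2)(1+\rho^2)d^2/w^4)$ poor recommendations (Theorem 2). No convexity, known safe product, or bound on catalog size is needed.

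2. *No poor recommendations:* Even if one mistake ends the interaction, every catalog allows an FSC of $\exp(-\tilde O(\sqrt d))$ for fixed $\rho$ (Theorem 3).

3. *Hardness:* Both bounds are optimal up to logarithms (Theorem 1). This yields the minimax retention law (Theorem 4).

4. *Value of upfront constraints:* The event on which a fixed product set is safe and contains the favorite has probability at most $2e^{-w^2/32}$, on every catalog (Proposition 1).

### 1.2. Related Literature

**Customer Disengagement:** The model and the FSC metric are due to Bastani et al. (2022). Their quantitative guarantee concerns a continuous catalog and a prior concentrated near a known vector. We use their base model, with a finite catalog and a centered prior. Ben-Porat et al. (2022) and Keinan and Ben-Porat (2025) study churn with finitely many user types. Han (2026) studies safe identification among finitely many types.

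**Satisficing Bandits:** Lenient and satisficing regret charge only for actions that fall short of a threshold (Merlis and Mannor 2021, Cai et al. 2021, Feng et al. 2024). The best general bound we know for our setting comes from elimination. Theorem 2 of Cai et al. (2021), with a linear kernel and a gap of order $w$, gives $\tilde O((1+\xi^2)d^2/w^2)$ poor recommendations. For finite catalogs, one factor of $d$ can be replaced by the logarithm of the catalog size. Neither version falls below order $d$. We improve the first by a factor of about $w^2/(1+\rho^2)$, which can be as large as $d$. Their bound holds for each fixed parameter, whereas ours uses the prior.

**Safe and Incentivized Exploration:** Safe linear bandits typically assume a known safe action and a convex or star-convex action set (Amani et al. 2019, Khezeli and Bitar 2020, Hutchinson et al. 2024). Under incentive constraints, Sellke (2023) shows that exploring a polytope can take exponential time. Schiffer and Sellke (2025) amplify weak information using the curvature of the ball. Our constraint is different, and our argument uses no curvature.

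**Techniques:** The balancing matrix in Lemma 1 is a variant of the scatter estimator of Tyler (1987). Lemma 2 is a matrix counterpart of a consequence of reverse hypercontractivity (Borell 1982). Lemma 3 adapts the determinant maximization of Lewis (1979). Our hint is a one-point gradient estimate in the style of Flaxman et al. (2005). Lemma 5 is a smoothed, dimension-free relative of the $\chi^2$ central limit theorem of Bobkov et al. (2019).

## 2. Motivation

Suppose that the catalog contains $e^{\Omega(d)}$ products separated by a constant distance in the unit ball. Products assembled from $d$ binary options are an example, even if most combinations are unavailable. Sudakov's inequality gives $w\asymp\sqrt d$. Table 1 compares three approaches for constant $\rho$ and $\xi$.

| Approach | Guarantee |
|---|---|
| Fixed safe set containing the favorite | Serves at most an $e^{-\Omega(d)}$ fraction |
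| Elimination | $\tilde O(d)$ poor recommendations; $\mathrm{FSC}\ge1-\tilde O(pd)$ |
| This paper | $\tilde O(1)$ poor recommendations; $\mathrm{FSC}\ge1-\tilde O(p)$ |

**Table 1** Guarantees for rich catalogs.

Thus the number of poor recommendations can be exponentially smaller than the number of unknown parameters.

## 3. Problem Formulation

The catalog is a finite set $V\subset\mathbb R^d$, with $d\ge2$ and $\max_{v\in V}\|v\|=1$. A new customer has an unknown preference vector $u\sim\mathcal N(0,I)$. Any centered Gaussian prior reduces to this case after a linear change of features. Utility is then measured in units of the largest standard deviation of any product's utility.

At time $t$ the platform recommends $a_t\in V$ and observes $Y_t=u^\top a_t+\varepsilon_t$. The noise is i.i.d., zero-mean and $\xi$-subgaussian. Write
$$h(x)=\max_{v\in V}x^\top v,\qquad f(x)\in\arg\max_{v\in V}x^\top v,\qquad w=\mathbb E\,h(u).$$
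The customer's *favorite* $f(u)$ is almost surely unique. The number $w\le\sqrt d$ is the Gaussian width of $V$. Every fixed product has mean utility zero, so $w$ is also the value of personalization.

**Notation:** $C$ and $c$ are positive universal constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $d$, $1+\xi$, $1/p$, $1/\delta$ and, for regret, $T$. They never hide a dependence on $|V|$. We write $\|x\|_A^2=x^\top Ax$, and $\gamma$ is the standard Gaussian measure. Variables named $Z$ are fresh independent $\mathcal N(0,I)$ vectors.

### 3.1. Disengagement Model

For a tolerance $\rho\ge0$, the tolerable products are $\mathcal S(u,\rho)=\{v\in V:u^\top v\ge\rho\}$. Any other recommendation is *poor*, and independently causes permanent disengagement with probability $p\in(0,1]$. Policies are non-anticipating, may randomize, and know the model parameters.

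A policy acts only while the customer is present. We may therefore run it forever on a customer who never leaves, and account for disengagement afterwards. On this run, let $B$ be the total number of poor recommendations and let $R_T=\sum_{t\le T}(h(u)-u^\top a_t)$.

### 3.2. Performance Metric

A customer is satisfied if she never leaves and her regret is sublinear. With $0^0=1$, define
$$\mathrm{FSC}^\pi=\mathbb E\big[(1-p)^B\,\mathbb 1\{R_T=O(T^\nu)\text{ for some }\nu<1\}\big],\qquad \mathrm{FSC}^*(V)=\sup_\pi\mathrm{FSC}^\pi .$$
This is the metric of Bastani et al. (2022), evaluated along the realized path (see Remark 1). Let
$$\Lambda(w)=\min\Big\{w^2,\ \frac{\rho^2d}{w^2},\ \frac{p\,\xi^2\rho^2d^2}{w^4}\Big\}.$$

**Theorem 1 (Hardness).**

*(a) Let $\rho\ge1$, let the noise be $\mathcal N(0,\xi^2)$ with $\xi>0$, and let $C\le w\le c\sqrt d$. There is a catalog of width $w$ on which every policy, with probability at least $3/4$, either has linear regret or has $B\ge c\,\xi^2\rho^2d^2/w^4$. Moreover, $\mathrm{FSC}^*(V)\le e^{-c\Lambda(w)}$.*

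*(b) For every $p$ there is a catalog of unit vectors such that, for all $\rho\ge0$ and even without noise,*
$$\mathrm{FSC}^*(V)\le Cd\exp\big(-c\sqrt{pd}/\log d\big).$$

The proof is in Appendix A.1. Part (b) applies at $\rho=0$, where every product pleases half of all customers.

### 3.3. Constraining Upfront

The analysis of the Constrained Bandit rests on the event that a fixed set $\Xi$ contains the favorite and only tolerable products. The width controls how likely this event can be.

**Proposition 1 (Value of a Fixed Set).** *For every catalog,*
$$e^{-C(1+w+\rho)^2}\ \le\ \max_{\Xi\subseteq V}\mathbb P\big(f(u)\in\Xi\subseteq\mathcal S(u,\rho)\big)\ \le\ 2e^{-w^2/32}.$$
*In particular, $\mathrm{FSC}^*(V)\ge e^{-C(1+w+\rho)^2}$.*

The proof is in Appendix A.1. A fixed set accounts for the first term of $\Lambda$. The other two terms require a set that depends on the customer.

## 4. Exploring from a Hint

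### 4.1. Weakly Tilted Recommendations Are Informative

Our starting point is a general fact about random matrices. Proofs for this section are in Appendices A.2 and A.3.

**Lemma 1.** *Let $A$ be a bounded random symmetric $d\times d$ matrix with $A\succeq I$. There is a deterministic $\Gamma\succ0$ such that, for i.i.d. copies $A_1,\dots,A_J$, each of the events*
$$\frac1J\sum_jA_j\succeq\frac{\Gamma}{4}\qquad\text{and}\qquad\frac1J\sum_jA_j^{-1}\succeq\frac{\Gamma^{-1}}4$$
*has probability at least $1-de^{-J/16}$.*

So for $J$ of order $\log d$, the harmonic mean of one sample is at most 16 times the arithmetic mean of *another* sample. The condition number of $A$ plays no role.

Given $\theta\in\mathbb R^d$ and integers $J,m$, the *tilted design* consists of the $N=Jm$ products $f(X_{jt})$, for $j\le J$ and $t\le m$, where
$$G_j=\frac{\theta}{\sqrt J}+Z_j-\frac1J\sum_{i\le J}Z_i,\qquad X_{jt}=\frac{G_j}{\sqrt J}+\sqrt{1-\frac1J}\;Z_{jt}. \tag{1}$$
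These are the favorites of simulated customers whose mean preference is $\theta/J$. Let
$$A_j=I+\sum_{t\le m}f(X_{jt})f(X_{jt})^\top,\qquad \hat A=\sum_{j\le J}A_j .$$

**Lemma 2.** *There is a deterministic $\Gamma\succ0$ with the following properties.*

*(i) If $\theta\sim\mathcal N(0,I)$, then $\hat A\succeq J\Gamma/4$ with probability at least $1-de^{-J/16}$.*

*(ii) For $\delta\in(0,1)$, we have $\|f(u)\|^2_{\Gamma^{-1}}\le32d/(m\delta)$ with probability at least $1-\delta/4-de^{-J/16}$.*

On both events,
$$\|f(u)\|_{\hat A^{-1}}^2\le\frac{128\,d}{N\delta}. \tag{2}$$
A G-optimal design over the entire catalog guarantees $d/N$. Tilting toward $\theta$ therefore loses little information about the favorite, whatever the joint law of $u$ and $\theta$.

### 4.2. Algorithmic Strategy

The tilt makes the design safe if $\theta$ is slightly correlated with $u$. Correlation is unnecessary in directions that contribute little width.

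**Definition 1.** *A vector $\theta\sim\mathcal N(0,I)$ is an $r$-hint if $(u,\theta)$ is jointly Gaussian and $\mathbb E[u\theta^\top]=rM$, where $M$ is symmetric, $0\preceq M\preceq I$, and $\mathbb E\,h((I-M)Z)\le w/4$.*

With an $r$-hint, products in the tilted design have utility of order $rw/J$. To produce a hint, we pair each recommendation $v$ with a Gaussian label $g$ and average the labels, weighted by feedback. The mean of $Yg$ given $u$ is $\mathbb E[gv^\top]u$. The next lemma finds a pairing for which this matrix has the required form.

**Lemma 3.** *For each $\lambda>0$, there are a symmetric $0\preceq M\preceq I$ and a joint law of $(g,v)$, with $g\sim\mathcal N(0,I)$ and $v\in V$, such that*
$$\mathbb E[gv^\top]=\lambda M\qquad\text{and}\qquad\mathbb E\,h((I-M)Z)\le\lambda d .$$

### 4.3. Hinted Bandit Algorithm

Fix $\delta\in(0,1/2]$, and set
$$\sigma=\sqrt{1+\xi^2},\quad \ell=\log\frac{100d\sigma}{\delta},\quad K=4\sqrt\ell,\quad J=\lceil48\ell\rceil,\quad r_0=\frac{2J(\rho+K)}{w},$$
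$$\lambda=\frac w{4d},\quad k=\Big\lceil\Big(\frac{22r_0\sigma K}{\lambda}\Big)^2\Big\rceil,\quad s=\frac{\lambda\sqrt k}{11\sigma K},\quad \beta=2(\sqrt J+\xi)\sqrt d,\quad m=\Big\lceil\frac{2048\beta^2d}{J\delta w^2}\Big\rceil .$$
The main case is $r_0\le1/2$.

> **Algorithm 1** Hinted Bandit($\delta$)
>
> **Step 1: Obtain a hint.** For $i=1,\dots,k$, draw $(g_i,v_i)$ from Lemma 3, recommend $v_i$ and observe $Y_i$. Draw a sign $b_i\in\{\pm1\}$ whose mean is $Y_i/(\sigma K)$ clipped to $[-1,1]$. Set
> $$W=\frac{1}{11\sqrt k}\sum_ib_ig_i+\sqrt{\tfrac{120}{121}}\,Z,\qquad\theta=\frac{W+s(I-M^2)^{1/2}Z'}{\sqrt{1+s^2}} .$$
>
> **Step 2: Explore safely.** Recommend the tilted design (1) and observe the responses $Y_{jt}$. Set
> $$\hat u=\hat A^{-1}\sum_{j,t}Y_{jt}f(X_{jt}),\qquad\Xi=\{v\in V:\hat u^\top v-\beta\|v\|_{\hat A^{-1}}\ge\rho\}.$$
>
> **Step 3: Learn on the certified set.** Run OFUL (Abbasi-Yadkori et al. 2011) on $\Xi$, with norm bound $2\sqrt d$ and failure probability $\delta/4$. If $\Xi$ is empty, act arbitrarily.

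If $r_0>1/2$, a hint offers no gain. The algorithm then skips Step 1 and uses an ordinary greedy design in Step 2, as specified in the proof of Theorem 2.

### 4.4. Theoretical Guarantees

**Theorem 2 (Few Poor Recommendations).** *Let $V$ be any catalog with $w\ge2\rho+8\sqrt\ell$. With probability at least $1-\delta$, the Hinted Bandit satisfies*
$$B\le\bar B:=C\ell^3(1+\xi^2)(\rho^2+\ell)\frac{d^2}{w^4}$$
*and $R_T=\tilde O(\sigma d\sqrt T+\sigma^2d^{5/2}/\delta)$ for all $T$. Its FSC is therefore at least $(1-\delta)(1-p)^{\bar B}$.*

For impatient customers, Step 1 is too costly. The platform can instead draw $\theta\sim\mathcal N(0,I)$ independently of $u$. This amounts to targeting a broad random segment of customers.

**Theorem 3 (No Poor Recommendations).** *For every catalog with $w>0$, every $\xi$, and every $p\in(0,1]$,*
$$\mathrm{FSC}^*(V)\ge\exp\Big(-C\,\frac{(\rho^2+\log d)\,d\log^2d}{w^2}\Big).$$
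*Consequently, every catalog satisfies*
$$\mathrm{FSC}^*(V)\ge\exp\Big(-C\big[\rho^2+(\rho+\sqrt{\log d})\sqrt d\,\log d\big]\Big).$$

The three strategies are fixing a set, guessing a hint, and learning a hint. The best of them matches Theorem 1.

**Theorem 4 (Minimax Retention).** *Let $\rho\ge1$, let the noise be $\mathcal N(0,\xi^2)$ with $\xi\ge1$, and define $\ell$ with $\delta=p/2$. If $C(\rho+\sqrt\ell)\le w\le c\sqrt d$, then*
$$c\,\Lambda(w)\ \le\sup_{V\text{ of width }w}\log\frac1{\mathrm{FSC}^*(V)}\ \le\ C\ell^4\Lambda(w).$$
*With no restriction on the width,*
$$\sup_V\log\frac1{\mathrm{FSC}^*(V)}=\tilde\Theta\Big(\rho^2+\min\big\{\rho\sqrt d,\ (p\,\xi^2\rho^2d^2)^{1/3}\big\}\Big).$$

The first display also holds when $\Lambda$ is small. Up to logarithms, nearly all customers can therefore be satisfied on every catalog of width $w$ exactly when $p\ll w^4/(\xi^2\rho^2d^2)$.

**Remark 1 (Expected regret).** One could instead call a customer satisfied only if her regret, averaged over noise and disengagement, is sublinear. Theorem 3 also holds under that reading when $T$ is known. Apply its change of measure to the event that the design is tolerable, (2) holds, $\|u\|\le2\sqrt d$, and $h(u)\ge w-K$. This event does not involve the noise, so the platform's random draws can be fixed at a value that preserves the bound. Repeating each Step 2 recommendation $O(\log T)$ more times, and running OFUL with failure probability $1/T$, gives these customers $\tilde O(\sqrt T)$ expected regret.

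## 5. Discussion and Conclusions

The value of personalization determines how a platform should explore. When it is small, a fixed set of similar products is minimax optimal up to logarithms in the exponent. This supports the proposal of Bastani et al. (2022). When it is large, a weak signal already separates tolerable products from poor ones, and the platform should use that signal to build each customer her own constrained set. The set is built only once, which is compatible with their warning against frequent re-optimization.

These results describe scaling in high dimension. The constants are large, and we do not claim that the stated tuning is practical or bound the offline cost of computing the law in Lemma 3. Theorem 4 is a worst-case statement, so a particular catalog may be easier. Its dependence on $p$ is not settled for small noise, or for catalogs whose products all have equal norm. Non-Gaussian priors and nonlinear links also remain open.

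## Appendix

## A. Proofs of Main Results

The standard facts (F1)–(F5) and Lemma 5 are stated in Appendix B.

### A.1. Hardness and fixed sets

*Proof of Theorem 1(a):* Write $u=(u_1,z)$. Let $V$ consist of $e_1$ and the *short* products $(0,\eta x/\sqrt{d-1})$ for $x\in\{\pm1\}^{d-1}$. The short products have norm $\eta$ and width $w_\eta=\eta\sqrt{2(d-1)/\pi}$. The width of $V$ is continuous in $\eta$ and lies in $[w_\eta,w_\eta+1]$. We can therefore choose $\eta\asymp w/\sqrt d$, with $\eta<1$, so that it equals $w$. By (F1), $e_1$ is the favorite with probability at most $2e^{-w_\eta^2/8}$.

Reveal to the policy $u_1$, its own random draws, and all noise attached to $e_1$. These are independent of $z$. Let $a_1,a_2,\dots$ be its successive short recommendations, viewed in $\mathbb R^{d-1}$. Extend the list arbitrarily if it ends.

After $t$ of them, the posterior of $z$ is $\mathcal N(\mu_t,\Sigma_t)$, where
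$$\mu_t=\sum_{i\le t}c_i\omega_i,\qquad c_i=\frac{\Sigma_{i-1}a_i}{\sqrt{a_i^\top\Sigma_{i-1}a_i+\xi^2}},\qquad D_t:=\sum_{i\le t}c_ic_i^\top=I-\Sigma_t .$$
Here $c_i$ is predictable and $\omega_i$ is conditionally $\mathcal N(0,1)$. Thus $D_t\preceq I$ and $\operatorname{tr}D_t\le t\eta^2/\xi^2$.

For every $x$, we have $\mathbb E\exp(x^\top\mu_t-x^\top D_tx/2)=1$. Integrating over $x\sim\gamma$ gives
$$\mathbb E\Big[\det(I+D_t)^{-1/2}\exp\big(\tfrac12\|\mu_t\|^2_{(I+D_t)^{-1}}\big)\Big]=1,\qquad\text{so}\qquad\mathbb E\,e^{\|\mu_t\|^2/4}\le e^{t\eta^2/(2\xi^2)} .$$
Let $n=\lceil\xi^2\rho^2/(16\eta^4)\rceil$. For $t<n$, Markov's inequality gives $\mathbb P(\|\mu_t\|\ge\rho/(2\eta))\le e^{-\rho^2/(32\eta^2)}$. Also, $(z-\mu_t)^\top a_{t+1}$ is conditionally centered Gaussian with variance at most $\eta^2$. Hence each of $a_1,\dots,a_n$ is tolerable with probability at most $2e^{-\rho^2/(32\eta^2)}$.

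Apply Markov's inequality to the number of tolerable ones. Outside an event of probability at most
$$\alpha=2e^{-w_\eta^2/8}+4e^{-\rho^2/(32\eta^2)},$$
the favorite is short and at least $n/2$ of $a_1,\dots,a_n$ are poor. Then either regret is linear, or all $n$ are actually recommended and $B\ge n/2$. The assumed range of $w$ gives $\alpha\le1/4$ and $\log(1/\alpha)\ge c\min\{w^2,\rho^2d/w^2\}$.

With $y=pn/2$, it follows that $\mathrm{FSC}^*\le\alpha+(1-\alpha)e^{-y}$. If $y\le2$, this is at most $e^{-y/4}$. If $y>2$, it is at most $\max\{\alpha,e^{-y}\}^{1/2}$. Both are at most $e^{-c\Lambda(w)}$. □

*Proof of Theorem 1(b):* Let $\kappa=\sqrt{pd}/\log d$. The claim is trivial unless $d$ is large and $\kappa\ge\log d$. Set
$$n=\lceil e^\kappa\rceil,\qquad\epsilon=c_1/\log d,\qquad q=\lfloor c_2\epsilon^2d/\kappa\rfloor,$$
with small constants $c_1,c_2$. Then $2\le q\le d\le n$ and $pq\ge c\kappa$. By (F5), there is a catalog of $n$ unit vectors, any $q$ of which have a Gram matrix within $\epsilon$ of $I$. Its width satisfies $w^2\ge c\kappa$.

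Take two disjoint lists with at most $q$ products in total. If the columns of $Q$ are an orthonormal basis for the span of the first list, and the columns of $X$ are the second list, then
$$\|X^\top Q\|\le\epsilon/\sqrt{1-\epsilon}\le2\epsilon. \tag{3}$$

A policy can simulate noise, so assume that there is none. Let $x_1,\dots,x_q$ be its first distinct recommendations, padded with other products if necessary. Let $o_1,\dots,o_q$ be their Gram–Schmidt vectors. Each $o_t$ is determined before $\omega_t=u^\top o_t$ is observed, so the $\omega_t$ are i.i.d. $\mathcal N(0,1)$. The utilities are $y=L\omega$, where $L_{ti}=x_t^\top o_i$ is lower triangular.

*Many of these products are poor.* Group the entries below the diagonal of $L$ by the smallest dyadic interval containing both indices. This gives $\lceil\log_2q\rceil$ layers. Each layer is a direct sum of blocks bounded by (3). Also $1-2\epsilon\le L_{tt}\le1$. Therefore
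$$\|L-I\|\le2\epsilon(\lceil\log_2q\rceil+1)\le1/10 .$$
Except with probability $2e^{-cq}$, we have $\|\omega\|^2\le2q$ and at least $q/8$ of the $\omega_t$ are at most $-1$. Then at most $q/50$ indices have $|y_t-\omega_t|\ge1$, so at least $q/10$ utilities are negative.

*None of them is the favorite.* For $v\in V$, consider the martingale
$$\sum_{i\le t}(v^\top o_i)\,\omega_i\,\mathbb 1\{v\notin\{x_1,\dots,x_i\}\},\qquad t<q .$$
By (3), its predictable variance is at most $4\epsilon^2$. The probability that any of these $n$ martingales reaches $w/4$ is at most $ne^{-w^2/(128\epsilon^2)}\le1/n$. The probability that some $\omega_t\ge w/4$ is at most $qe^{-w^2/32}$. Outside these events, every $y_t<w/2$. On the other hand, $h(u)\ge w/2$ except with probability $e^{-w^2/8}$.

Outside an event of probability $Cde^{-c\kappa}$, reaching the favorite therefore requires recommending all of $x_1,\dots,x_q$. The customer survives these with probability at most $e^{-pq/10}\le e^{-c\kappa}$. □

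*Proof of Proposition 1:* For the lower bound, fix a unit vector $v_1\in V$ and let $\Xi=\{v\in V:v^\top v_1\ge1/2\}$. Write $u=\omega v_1+u'$ with $u'\perp v_1$. We have $h(\pm u')\ge0$, and $\mathbb E\,h(\pm u')\le w$ by Jensen's inequality. So $h(u')+h(-u')\le4w$ with probability at least $1/2$. Independently, $\omega>8w+2\rho$ with probability at least $e^{-C(1+w+\rho)^2}$.

On both events, products in $\Xi$ have utility at least $\omega/2-4w>\rho$. Products outside $\Xi$ have utility at most $\omega/2+4w<\omega=u^\top v_1$, so $f(u)\in\Xi$.

For each such $u$, UCB on $\Xi$ makes no poor recommendation and has expected regret $O(\log T)$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $R_T=O(\sqrt T)$ almost surely. This proves the claim about FSC.

For the upper bound, let $U=\{u:f(u)\in\Xi\subseteq\mathcal S(u,\rho),\ h(u)\ge w/2\}$. For $u,u'\in U$,
$$\|u+u'\|\ge(u+u')^\top f(u')\ge\rho+w/2 .$$
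Thus $U$ and $-U$ are at distance at least $w/2$, and (F1) gives $\gamma(U)\le e^{-w^2/32}$. Finally, $\mathbb P(h(u)<w/2)\le e^{-w^2/8}$. □

### A.2. Structural lemmas

*Proof of Lemma 1:* On positive definite matrices, define
$$\Phi(\Gamma)=\mathbb E\log\det(\Gamma+A)-\tfrac12\log\det\Gamma .$$
If $\Gamma$ has eigenvalues $x_i$, then $\Phi(\Gamma)\ge\sum_i\log(x_i^{1/2}+x_i^{-1/2})$. This tends to infinity as any eigenvalue tends to $0$ or $\infty$. Hence $\Phi$ has a minimizer $\Gamma$, at which $\mathbb E(\Gamma+A)^{-1}=\Gamma^{-1}/2$.

Let $\tilde A_j=\Gamma^{-1/2}A_j\Gamma^{-1/2}$ and $P_j=(I+\tilde A_j)^{-1}$. Both $P_j$ and $I-P_j$ lie between $0$ and $I$ and have mean $I/2$. By (F2), each of their averages dominates $I/4$ with probability at least $1-de^{-J/16}$. The result follows because $I-P_j\preceq\tilde A_j$ and $P_j\preceq\tilde A_j^{-1}$. □

*Proof of Lemma 2:* If $\theta\sim\mathcal N(0,I)$, a covariance calculation shows that the $G_j$ in (1) are i.i.d. $\mathcal N(0,I)$. The matrices $A_j$ are then i.i.d. Take $\Gamma$ from Lemma 1. This proves (i).

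For (ii), construct a second tilted design, for the analysis only, with $u$ in place of $\theta$. Denote its variables by $G_j'$, $X_{jt}'$ and $A_j'$. The $A'_j$ are i.i.d. with the same law as the $A_j$.

Since $u=\sum_iG_i'/\sqrt J$, the conditional law of $u$ given $G_j'$ is $\mathcal N(G_j'/\sqrt J,(1-1/J)I)$. Hence, for each fixed $j$, the vectors $u,X'_{j1},\dots,X'_{jm}$ are conditionally i.i.d. given $G_j'$.

Let $x_j=\|f(u)\|^2_{(A_j')^{-1}}\le1$ and $S=A_j'+f(u)f(u)^\top$. The favorites of these $m+1$ exchangeable vectors have squared $S^{-1}$-norms summing to at most $d$. By the Sherman–Morrison formula, the term belonging to $u$ is $x_j/(1+x_j)$. Therefore
$$\mathbb E\,x_j\le2\,\mathbb E\frac{x_j}{1+x_j}\le\frac{2d}{m+1}.$$
With probability at least $1-\delta/4$, the average of the $x_j$ is at most $8d/(m\delta)$. On the second event of Lemma 1 for the $A_j'$, the quantity $\|f(u)\|^2_{\Gamma^{-1}}$ is at most four times this average. □

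*Proof of Lemma 3:* Let $\mathcal H$ be the set of matrices $\mathbb E[gv^\top]$ over all joint laws with $g\sim\mathcal N(0,I)$ and $v\in V$. This set is convex and compact. Rotating $g$ shows that it is closed under left multiplication by orthogonal matrices. Every contraction is a convex combination of orthogonal matrices, so the same holds for contractions.

Choose $H\in\mathcal H$ to maximize $|\det(\lambda I+H)|$. By polar decomposition, $|H|=(H^\top H)^{1/2}$ also lies in $\mathcal H$. By (F3), we may assume that $H$ is positive semidefinite.

Put $R=(\lambda I+H)^{-1}$. Optimality along the segment from $H$ to any $D\in\mathcal H$ gives $\operatorname{tr}(RD)\le\operatorname{tr}(RH)\le d$. Taking $D=\mathbb E[Zf(RZ)^\top]$ gives $\mathbb E\,h(RZ)\le d$.

Set $M=RH=I-\lambda R$. Then $0\preceq M\preceq I$, and $\lambda M=(\lambda R)H\in\mathcal H$ because $\lambda R$ is a contraction. Finally, $\mathbb E\,h((I-M)Z)=\lambda\,\mathbb E\,h(RZ)\le\lambda d$. □

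### A.3. Proofs for the Hinted Bandit

When $r_0\le1/2$, we have $\sqrt d\ge w\ge4J(\rho+K)$. Substituting into the definitions gives
$$K\le w/8,\qquad k\le\sigma^2d^2+1\le e^{2\ell},\qquad N\le65\sigma^2d^2/\delta\le e^{2\ell}. \tag{4}$$
Let $\mathcal E$ be the event that the tilted design is entirely tolerable and $\hat A\succeq J\Gamma/4$. It depends only on $u$, $\theta$ and the fresh draws in (1).

**Lemma 4.** *Let $r_0\le1/2$.*

*(i) If $\theta$ is an $r$-hint with $r\ge r_0$, then $\mathbb P(\mathcal E^c)\le de^{-3\ell}+3e^{-6\ell}$.*

*(ii) Let $\theta$ be arbitrary, with $(u,\theta)$ independent of the noise and draws in Steps 2 and 3. With probability at least $\mathbb P(\mathcal E)-3\delta/4$, those steps make no poor recommendation, $\|u\|\le2\sqrt d$, and Step 3 has regret $\tilde O(\sigma d\sqrt T)$ against $f(u)$ for all $T$.*

*Proof of Lemma 4:* (i) Fix $X=X_{jt}$. It is standard Gaussian, with $\mathbb E[uX^\top]=rM/J$. Thus $u=(r/J)MX+u^\perp$, where $u^\perp$ is centered Gaussian, is independent of $X$, and has covariance at most $I$. Therefore
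$$u^\top f(X)\ge\frac rJ\Big(h(X)-h((I-M)X)\Big)+f(X)^\top u^\perp .$$
By (F1), each of the bounds
$$h(X)\ge w-K,\qquad h((I-M)X)\le w/4+K,\qquad f(X)^\top u^\perp\ge-K$$
fails with probability at most $e^{-K^2/2}=e^{-8\ell}$. When all three hold, $u^\top f(X)\ge rw/(2J)-K\ge\rho$. A union bound over the $N\le e^{2\ell}$ recommendations, together with Lemma 2(i), proves (i).

(ii) Suppose that a random vector $\zeta$ satisfies $\mathbb E e^{x^\top\zeta}\le e^{\|x\|^2/2}$ for all $x$. Integrating over $x\sim\mathcal N(0,I/2)$ gives $\mathbb E e^{\|\zeta\|^2/4}\le2^{d/2}$. Since $d\ge K^2$,
$$\mathbb P(\|\zeta\|>2\sqrt d)\le e^{-d/2}\le e^{-8\ell}.$$
Apply this to $u$. If $\xi>0$, apply it also, conditionally on the design, to $\xi^{-1}\hat A^{-1/2}\sum_{j,t}\varepsilon_{jt}f(X_{jt})$. Except with probability $2e^{-8\ell}$,
$$\|\hat u-u\|_{\hat A}\le\sqrt J\|u\|+2\xi\sqrt d\le\beta,$$
and hence $\Xi\subseteq\mathcal S(u,\rho)$.

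On $\mathcal E$ and the event of Lemma 2(ii), inequality (2) and the choice of $m$ give $2\beta\|f(u)\|_{\hat A^{-1}}\le w/2$. If also $h(u)\ge w-K$, then
$$\hat u^\top f(u)-\beta\|f(u)\|_{\hat A^{-1}}\ge h(u)-w/2\ge w/2-K\ge\rho .$$
So $f(u)\in\Xi$, and (F4) bounds the regret of Step 3. The exceptional probabilities sum to at most $3e^{-8\ell}+de^{-3\ell}+\delta/2\le3\delta/4$. □

*Proof of Theorem 2:* Suppose first that $r_0\le1/2$. We compare the vector computed by the algorithm with an exact hint.

*Step 1 (An exact hint):* Let $\mathbb P^\circ$ be the law under which $W\mid u\sim\mathcal N(sMu,I)$. Under $\mathbb P^\circ$, the vector $\theta$ has covariance
$$\frac{s^2M^2+I+s^2(I-M^2)}{1+s^2}=I,$$
and $\mathbb E[u\theta^\top]=rM$ with $r=s/\sqrt{1+s^2}$. Since $s\ge2r_0$ and $r_0\le1/2$, we have $r\ge r_0$. Since $\lambda d=w/4$, Lemma 3 shows that $\theta$ is an $r$-hint. Thus Lemma 4(i) applies under $\mathbb P^\circ$.

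*Step 2 (Clipping):* Let $a(u)=\mathbb E[b_1g_1\mid u]$. Let $\mathbb P'$ be the law under which $W\mid u\sim\mathcal N(\sqrt k\,a(u)/11,I)$. Without clipping, $a(u)$ would equal $\lambda Mu/(\sigma K)$, and $\mathbb P'$ would equal $\mathbb P^\circ$.

Unconditionally, $Y_1$ is $\sigma$-subgaussian, so $\mathbb E(|Y_1|-\sigma K)_+^2\le4\sigma^2e^{-K^2/2}$. For any scalar variable $\psi$, the Cauchy–Schwarz inequality gives $\|\mathbb E[\psi g_1\mid u]\|^2\le\mathbb E[\psi^2\mid u]$. Hence
$$\mathbb E\Big\|a(u)-\frac{\lambda Mu}{\sigma K}\Big\|\le\frac2Ke^{-K^2/4}\le e^{-4\ell}.$$
The total variation distance between $\mathcal N(x,I)$ and $\mathcal N(y,I)$ is at most $\|x-y\|$. By (4), $\mathbb P'$ and $\mathbb P^\circ$ are therefore within $e^{-3\ell}$ in total variation. It follows that
$$\mathbb P'(\mathcal E^c)\le(d+1)e^{-3\ell}+3e^{-6\ell}\le e^{-2\ell}.$$

*Step 3 (The actual law):* Given $u$, the vectors $b_ig_i$ are i.i.d. Their density with respect to $\gamma$ at $x$ is
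$$\mathbb P(b_1=1\mid g_1=x,u)+\mathbb P(b_1=-1\mid g_1=-x,u)\le2 .$$
By Lemma 5, the actual law of $(u,W)$ has a density with second moment at most $2$ with respect to $\mathbb P'$. The Cauchy–Schwarz inequality gives
$$\mathbb P(\mathcal E^c)\le\sqrt{2\,\mathbb P'(\mathcal E^c)}\le\sqrt2\,e^{-\ell}\le\delta/4 .$$
By Lemma 4(ii), with probability at least $1-\delta$ only the first $k$ recommendations can be poor. Here
$$k=\lceil(88r_0\sigma Kd/w)^2\rceil\le\bar B .$$
Each of the first $k+N$ rounds has regret at most $2\|u\|\le4\sqrt d$. Together with (4), this gives the regret bound.

*The case $r_0>1/2$:* Start with $\hat A=I$. For $k'$ rounds, recommend a product $a$ maximizing $\|a\|_{\hat A^{-1}}$ and add $aa^\top$ to $\hat A$. Form $\hat u$ and $\Xi$ from these observations with $\beta=2(1+\xi)\sqrt d$, and run OFUL on $\Xi$.

The successive maxima are nonincreasing. By (F4), the final matrix therefore satisfies $\max_v\|v\|^2_{\hat A^{-1}}\le2d\log(1+k')/k'$. Taking $k'=\lceil C\sigma^2\ell d^2/w^2\rceil$ ensures that $2\beta\|v\|_{\hat A^{-1}}\le w/2$ for every product.

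The certification argument in Lemma 4(ii) needs only this bound and $w\ge2(\rho+K)$. It gives $B\le k'$ and the regret bound with probability at least $1-\delta$. Finally, $r_0>1/2$ implies $w^2\le C\ell^2(\rho^2+\ell)$, so $k'\le\bar B$. □

*Proof of Theorem 3:* If $\xi>1$, repeat each recommendation $\lceil\xi^2\rceil$ times and average the responses. This preserves the event $\mathcal F$ that $B=0$ and regret is sublinear. We may thus take $\xi=1$ and $\delta=1/2$, so that $\ell=O(\log d)$. It suffices to prove $\mathrm{FSC}^*\ge e^{-Cdr_0^2}$.

If $r_0>1/2$, then $w^2\le d\le4dr_0^2$ and $(1+\rho)^2\le w^2r_0^2\le dr_0^2$. Proposition 1 gives the claim.

Otherwise, draw $\theta\sim\mathcal N(0,I)$ independently of $u$, and run Steps 2 and 3. Call the resulting law $\mathbb P$. Let $\mathbb Q$ be the law of the same experiment when $u$ and $\theta$ are jointly Gaussian with $\mathbb E[u\theta^\top]=r_0I$. Lemma 4 gives $\mathbb Q(\mathcal F)\ge1/2$.

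The two experiments differ only in the law of $(u,\theta)$. By data processing,
$$\mathbb Q(\mathcal F)\log\frac1{\mathbb P(\mathcal F)}-\log2\ \le\ \mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=-\frac d2\log(1-r_0^2)\ \le\ dr_0^2 .$$
Thus $\mathbb P(\mathcal F)\ge\frac14e^{-2dr_0^2}$. Since $dr_0^2\ge1$, the first claim follows.

For the second claim, use Proposition 1 when $w^4\le(\rho^2+\log d)\,d\log^2d$, and use the first claim otherwise. □

*Proof of Theorem 4:* The first lower bound is Theorem 1(a).

For the upper bound, Proposition 1 and Theorem 3 bound $\log(1/\mathrm{FSC}^*)$ by $Cw^2$ and $C\ell^3\rho^2d/w^2$, respectively. If $p\le1/2$, Theorem 2 with $\delta=p/2$ bounds it by
$$p+2p\bar B\le C\ell^4p\,\xi^2\rho^2d^2/w^4 .$$
If $p>1/2$, the third term of $\Lambda$ is at least half of the second, so no further bound is needed. None of these upper bounds uses $w\le c\sqrt d$.

For the last claim, let $w_*^2=\min\{\rho\sqrt d,(p\xi^2\rho^2d^2)^{1/3}\}$. Then $\max_w\Lambda(w)=\Lambda(w_*)=w_*^2$. Catalogs with $w\ge C(\rho+\sqrt\ell)$ have $\log(1/\mathrm{FSC}^*)\le C\ell^4w_*^2$. For all other catalogs, Proposition 1 gives the bound $C(\rho^2+\ell)$.

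Conversely, a catalog with one product has $\mathrm{FSC}^*\le e^{-\rho^2/2}$. This suffices if $w_*\le C'\rho$, for a large constant $C'$. If $w_*>C'\rho$, then $w_*^2\le\rho\sqrt d$ implies $C'<w_*<\sqrt d/C'$. Theorem 1(a) then applies at width $w_*$. □

## B. Auxiliary Results

We use the following standard facts.

**(F1)** For a 1-Lipschitz function $\phi$, we have $\mathbb P(\phi(Z)\ge\mathbb E\phi(Z)+t)\le e^{-t^2/2}$. Sets $U,U'$ at distance $t$ satisfy $\gamma(U)\gamma(U')\le e^{-t^2/4}$ (Maurey 1991).

**(F2)** If $P_1,\dots,P_J$ are independent symmetric $d\times d$ matrices with $0\preceq P_j\preceq I$ and mean $I/2$, then $\sum_jP_j\succeq(J/4)I$ with probability at least $1-de^{-J/16}$ (Tropp 2012).

**(F3)** For any square matrix $H$ and $\lambda>0$, Weyl's inequality gives $|\det(\lambda I+H)|\le\det(\lambda I+(H^\top H)^{1/2})$.

**(F4)** Suppose that $\|u\|\le2\sqrt d$. On a fixed subset of the unit ball, with probability at least $1-\delta'$, OFUL has regret at most $C\sigma d\sqrt T\log(2T/\delta')$ against the best action in that subset, for all $T$. This is Theorem 3 of Abbasi-Yadkori et al. (2011), applied to feedback divided by $2\sqrt d$. Their Lemma 11 gives $\sum_{t\le n}\|a_t\|^2_{S_{t-1}^{-1}}\le2d\log(1+n)$ when $\|a_t\|\le1$ and $S_t=I+\sum_{i\le t}a_ia_i^\top$.

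**(F5)** If $d\ge C\epsilon^{-2}q\log(n/\epsilon)$, there are $n$ vectors in $\{\pm d^{-1/2}\}^d$ such that any $q$ of them have a Gram matrix within $\epsilon$ of $I$ in operator norm (Baraniuk et al. 2008). By Sudakov's inequality, $n$ vectors at pairwise distance at least $1$ have width at least $c\sqrt{\log n}$.

The last lemma is a central limit bound with no dependence on the dimension or the number of summands.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_k$ be i.i.d. with mean $a$ and with density at most $2$ with respect to $\gamma$. Then*
$$S=\frac1{11\sqrt k}\sum_i(\zeta_i-a)+\sqrt{\tfrac{120}{121}}\,Z$$
*has a density $\varphi$ with respect to $\gamma$ satisfying $\int\varphi^2\,d\gamma\le2$.*

*Proof:* For a subgaussian vector $X$, expand
$$F_X(z)=\mathbb E\,e^{z^\top X-\|z\|^2/2}=\sum_{n\ge0}\langle T_n(X),z^{\otimes n}\rangle$$
in symmetric tensors, equipped with the Hilbert–Schmidt norm. The exponential is the generating function of the Hermite polynomials. By Parseval's identity, the density of $X$ has squared $L^2(\gamma)$ norm $\sum_nn!\,\|T_n(X)\|^2$. Conversely, if this sum is finite, the corresponding Hermite series is the density, by uniqueness of Laplace transforms.

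For such a power series $F$ and $t\ge0$, write $[F](t)=\sum_n\|T_n\|t^n$. Symmetrization does not increase the norm, so $[FF']\le[F][F']$.

The density of $\zeta_1$ is within $1$ of the constant $1$. Hence $\|T_n(\zeta_1)\|\le1/\sqrt{n!}$, and in particular $\|a\|\le1$. The Cauchy–Schwarz inequality gives $[F_{\zeta_1}](t)\le\sqrt2\,e^{t^2}$. Since $F_{\zeta_1-a}(z)=e^{-a^\top z}F_{\zeta_1}(z)$,
$$[F_{\zeta_1-a}](t)\le\sqrt2\,e^{t+t^2}.$$
The series on the left has nonnegative coefficients, constant term $1$, no linear term, and value below $11$ at $t=1$. It is therefore at most $1+10t^2$ for $t\le1$. Combining the two bounds shows that it is at most $e^{10t^2}$ for all $t\ge0$.

Independence gives $F_S(z)=F_{\zeta_1-a}(z/(11\sqrt k))^k$, so $[F_S](t)\le e^{10t^2/121}$. Taking $t^2=121n/20$ yields
$$n!\,\|T_n(S)\|^2\le n!\Big(\frac{20e}{121n}\Big)^n\le2^{-n}\qquad(n\ge1).$$
Summing over $n\ge0$ proves the lemma. □
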